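\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\av}[1]{\langle#1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{Size-independent synchronization of semi-passive oscillators on undirected networks under a sharp growth condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Identical strictly semi-passive oscillators with convergent internal dynamics synchronize under symmetric diffusive coupling once the second eigenvalue $\lambda_2$ of the coupling matrix exceeds a threshold. The known proof gives a threshold that depends on the number of oscillators. We show that a single threshold serves all connected undirected networks, of every size. We assume that the internal dynamics contract in a quadratic metric (slightly less suffices), and that their vector field grows in the scalar output $y$ no faster than $y^2$ and no faster than the dissipation. Neither a global incremental inequality for the oscillator nor an invariant region is needed. Above the threshold, the global attractor of the network is the synchronous copy of the attractor of one oscillator, and the errors decay at an exponential rate independent of the network. The growth condition is sharp: all such oscillators with dissipation at least of order $|y|^r$ and internal growth at most of order $|y|^p$ have a size-independent threshold if and only if $p\le\min\{2,r\}$. Outside this range we construct an oscillator for which complete graphs with arbitrarily large $\lambda_2$ carry asynchronous periodic solutions.
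\end{abstract}

\end{frontmatter}

\section{Introduction}

Cells that exchange current through gap junctions often act in unison. This is seen in cardiac tissue, in the islets of the pancreas and in populations of neurons. Such populations range from a few cells to very many. A criterion for synchrony is therefore most useful if it involves only the single cell and the connectivity of the network, and not the number of cells.

A general criterion is due to Pogromsky and Nijmeijer \cite{pog1998,pog2001}. It is the main theorem of Steur, Tyukin and Nijmeijer \cite[Theorem 1]{ste2009}, who applied it to four standard neuronal models. It states that $k$ identical strictly semi-passive oscillators with convergent internal dynamics synchronize if the second eigenvalue $\lambda_2$ of the coupling matrix is at least some number $\bar\lambda$. In \cite{ste2009} this number is used to compare different networks, with reference to the conjecture of Wu and Chua \cite{wu1996}. To compare networks of different sizes, one needs $\bar\lambda$ to be independent of $k$, and the proof does not give this. It bounds the total stored energy, all of which might sit in one cell. The threshold is then computed from Lipschitz constants on a set that grows with $k$.

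The semi-passivity approach has since been extended to delayed coupling \cite{ste2011,mur2017}, to heterogeneous oscillators \cite{pan2017} and to directed graphs \cite{laz2023}. Strong coupling has also been studied through blended dynamics \cite{lee2020}. In these results the network is fixed first. Thresholds that do not depend on the size are known in two situations. In the first, the oscillator satisfies an incremental passivity or contraction inequality on its whole state space \cite{wu1995,sta2007,sca2010,jaf2020}; see \cite{ami2017} for FitzHugh--Nagumo neurons and \cite{oud2004} for Hindmarsh--Rose neurons. In the second, each cell obeys an a priori bound of its own, usually from a maximum principle. This idea goes back to Conway, Hoff and Smoller \cite{con1978} for reaction--diffusion systems. Bounds on the single cell are also used for all-to-all networks of Hodgkin--Huxley type in \cite{bos2019,you2026}. In the negative direction, the Wu--Chua conjecture fails for oscillators that lose local synchrony at large gain \cite{pec1998}. That mechanism is absent for the systems considered here.

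We determine, in terms of growth rates, when the theorem of \cite{pog2001,ste2009} holds with one threshold for all network sizes. Theorem \ref{thm:sync} gives such a threshold if the internal vector field grows in the membrane potential at most quadratically and at most as fast as the dissipation, under a regularity condition on the function that certifies convergence. It also identifies the attractor and gives a uniform exponential rate. The current in the membrane equation is restricted only by the dissipation inequality. Theorem \ref{thm:counter} shows that the hypotheses of \cite{pog2001,ste2009} alone do not give a uniform threshold, and that neither growth restriction can be relaxed by any unbounded factor. To our knowledge both results are new.

Section \ref{sec:sp} states the assumptions and proves boundedness. Section \ref{sec:sync} contains the synchronization theorem, its proof and examples. The counterexamples are constructed in Section \ref{sec:counter}, and Section \ref{sec:disc} concludes.

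We write $\norm{\cdot}$ for the Euclidean norm and $\Real_+=[0,\infty)$. For quantities $f_1,\dots,f_k$ attached to the oscillators, $\av{f}=\frac1k\sum_j f_j$ is their mean. A solution is called \emph{complete} if it is defined for all $t\in\Real$.

\section{Semi-passivity and bounded solutions}\label{sec:sp}

We consider $k$ identical oscillators in the normal form used in \cite{ste2009},
\begin{equation}\label{eq:sys}
\dot y_j=a(y_j,z_j)+u_j,\qquad \dot z_j=q(z_j,y_j),\qquad j=1,\dots,k.
\end{equation}
Here $y_j\in\Real$ is the membrane potential, $u_j\in\Real$ is the input current, and $x_j=(y_j,z_j)$ is the state. The functions $a$ and $q$ are locally Lipschitz on $\Real^{1+m}$. The internal state $z_j$ lies in a nonempty closed set $\Zcal\subset\Real^m$ that is forward invariant under $\dot z=q(z,y(t))$ for every continuous $y(\cdot)$. Typically $\Zcal=\Real^m$ or $\Zcal=[0,1]^m$.

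The coupling is
\begin{equation}\label{eq:coupling}
u_j=\sum_{i\ne j}\gamma_{ij}(y_i-y_j),\qquad \gamma_{ij}=\gamma_{ji}\ge0,
\end{equation}
that is, $u=-\Gamma y$. The eigenvalues of $\Gamma$ are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_k$. For $f,f'\in\Real^k$ put
\[
\Ecal(f,f')=\frac1k f^\top\Gamma f'=\frac1{2k}\sum_{i\neq j}\gamma_{ij}(f_i-f_j)(f'_i-f'_j).
\]
Then
\begin{equation}\label{eq:poincare}
\Ecal(f,f)\ge\lambda_2\av{(f-\av f)^2}.
\end{equation}

\begin{defn}[Semi-passivity \cite{pog1998,pog2001}]
An oscillator is \emph{strictly semi-passive} if there is a $C^1$ storage function $V\ge0$ such that $\dot V\le yu-H(x)$ for all $x$ and $u$, where $H$ is positive outside some ball.
\end{defn}

Since $u$ is arbitrary, this inequality forces $\partial V/\partial y=y$. Hence $V=\frac12y^2+U(z)$ with $U\ge0$.

To compare growth rates we use a \emph{gauge}, by which we mean a $1$-Lipschitz function $\Theta:\Real\to[1,\infty)$ with $\Theta(y)\to\infty$ as $|y|\to\infty$. The main examples are $\Theta(y)^2=(1+y^2)^{p/2}$ with $0<p\le2$. We assume that the following hold for some gauge.
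\begin{itemize}
\item[(A1)] \emph{Dissipation.} There are a $C^1$ function $U\ge0$ and constants $c_1,c_2>0$ such that
\[
y\,a(y,z)+\nabla U(z)^\top q(z,y)\le-c_1\Theta(y)^2+c_2\qquad\text{on }\Real\times\Zcal.
\]
\item[(A2)] \emph{Convergence.} There are $\alpha>0$ and a positive definite, radially unbounded $C^2$ function $V_0$ on $\Real^m$, with $V_0(0)=0$ and bounded Hessian, such that
\[
\nabla V_0(z'-z'')^\top\big(q(z',y)-q(z'',y)\big)\le-\alpha\norm{z'-z''}^2
\]
for all $z',z''\in\Zcal$ and $y\in\Real$.
\item[(A3)] \emph{Growth.} For every compact $K\subset\Zcal$ there is $c_K$ such that $\norm{q(z,y)}\le c_K\Theta(y)^2$ for all $z\in K$ and $y\in\Real$.
\end{itemize}

\begin{remark}
Assumption (A1) is the semi-passivity inequality with $H=c_1\Theta^2-c_2$. We do not require $H$ to be positive for large $z$, nor $U$ to be radially unbounded. Assumption (A2) is the second hypothesis of \cite[Theorem 1]{ste2009}, with radial unboundedness and the Hessian bound added. Both are automatic for quadratic $V_0$. In particular they hold under the Demidovich condition \cite{pav2006}, which is the test used in \cite{ste2009}, when that condition is uniform in $y$. The essential new requirement is that one gauge fits both (A1) and (A3).
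\end{remark}

In this section and the next, $C$ denotes constants that depend only on the oscillator and the data in (A1)--(A3). They never depend on $k$, on $\Gamma$ or on the solution.

Let $\ell$ bound the norm of the Hessian of $V_0$. Taylor's formula at $0$, and the inequality $V_0(\tilde z-\nabla V_0(\tilde z)/\ell)\ge0$, give
\begin{equation}\label{eq:V0}
\norm{\nabla V_0(\tilde z)}^2\le2\ell V_0(\tilde z)\le\ell^2\norm{\tilde z}^2.
\end{equation}
Put $\Psi=\sqrt{1+V_0}$, $\mu=\alpha/\ell$ and $c_3=\alpha/(2\sqrt{1+\ell/2})$. With $\tilde z=z'-z''$, it follows from \eqref{eq:V0} and (A2) that
\begin{align}
\norm{\nabla\Psi(\tilde z)}&\le C\min\{1,\norm{\tilde z}\},\label{eq:Psi1}\\
\nabla\Psi(\tilde z)^\top\big(q(z',y)-q(z'',y)\big)&\le-\frac{\alpha\norm{\tilde z}^2}{2\Psi(\tilde z)}\notag\\
&\le-\max\big\{\mu(\Psi(\tilde z)-1),\,c_3\min\{1,\norm{\tilde z}^2\}\big\}.\label{eq:Psi2}
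\end{align}
Fix $z_*\in\Zcal$ and let $S(z)=\Psi(z-z_*)$. By \eqref{eq:Psi1}, \eqref{eq:Psi2} and (A3) with $K=\{z_*\}$, there is $b\ge1$ such that
\begin{equation}\label{eq:S}
\dot S\le-\mu S+\mu b\,\Theta(y)^2\qquad\text{along }\dot z=q(z,y).
\end{equation}

We attach to each oscillator a scalar filter,
\begin{equation}\label{eq:filter}
\dot w_j=\mu\big(\Theta(y_j)^2-w_j\big),\qquad v_j=\sqrt{w_j}.
\end{equation}
It is used only in the analysis. Dominating an internal state by such a signal is a familiar device in adaptive control \cite{jia1998}. By \eqref{eq:S}, the quantity $e^{\mu t}(S(z_j)-bw_j)$ is nonincreasing. Hence the closed set
\[
\Xcal=\{(y,z,w):\ z\in\Zcal,\ S(z)\le bw\}
\]
is forward invariant. On $\Xcal$ we have $w\ge1/b$, and \emph{a bound on $w$ confines $z$ to a compact subset of $\Zcal$}.

Let $\beta=c_1/(2\mu)$, $\tilde U=U(z)+\beta w$ and $E=\frac12y^2+\tilde U$. Then $\dot E=yu-F$, where by (A1)
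\begin{equation}\label{eq:F}
F:=-ya-\nabla U^\top q-\tfrac{c_1}2(\Theta^2-w)\ \ge\ \tfrac{c_1}2(\Theta^2+w)-c_2 .
\end{equation}
Writing $D=\Ecal(y,y)$, we obtain for the network
\begin{equation}\label{eq:energy}
\frac{d}{dt}\av E=-D-\av F.
\end{equation}

\begin{prop}\label{prop:bounded}
Assume {\rm(A1)--(A3)}. For every $k\ge1$ and every $\Gamma$, the network \eqref{eq:sys}, \eqref{eq:coupling} has a global attractor in $(\Real\times\Zcal)^k$. This set is compact and Lyapunov stable, it attracts every bounded set, and it is the union of all complete bounded solutions.
\end{prop}

\begin{proof}
Start the filters at $w_j(0)=S(z_j(0))/b$. The sublevel sets of $\av E$ and of $\av F$ are compact in $\Xcal^k$. By \eqref{eq:energy} there is thus a level, depending on $k$, above which $\frac d{dt}\av E\le-1$. So solutions exist for all $t\ge0$, and one compact set absorbs every bounded set. A continuous semiflow with this property has a global attractor with the stated properties \cite[Chapter 3]{hal1988}.
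\end{proof}

We denote by $\Omega$ the global attractor of one uncoupled oscillator, which is the case $k=1$.

\section{Synchronization in networks of arbitrary size}\label{sec:sync}

\begin{thm}\label{thm:sync}
Assume {\rm(A1)--(A3)}. There are $\bar\lambda>0$ and $\nu>0$, depending only on the oscillator, such that the following hold for every $k\ge2$ and every coupling \eqref{eq:coupling} with $\lambda_2\ge\bar\lambda$.
\begin{enumerate}
\item The global attractor of the network is $\{(x,\dots,x):x\in\Omega\}$. In particular, this subset of the diagonal is globally asymptotically stable.
\item Every solution satisfies $\max_{i,j}\norm{x_i(t)-x_j(t)}=O(e^{-\nu t})$ as $t\to\infty$. The implied constant may depend on the network and on the solution.
\end{enumerate}
\end{thm}

\begin{remark}
No bound on the degrees, the weights or the ratio $\lambda_k/\lambda_2$ is assumed. The theorem shows that every cell approaches $\Omega$, and so has an ultimate bound independent of $k$. We have no such bound at the start of the proof.
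\end{remark}

The idea is to subtract from the mean energy the energy of a ``mean cell'', as in the relative energy method \cite{daf1979}. A few cells with very large states can affect the true mean in an uncontrolled way, so we use a truncated mean. The truncation creates an error in the coupling term. The next lemma allows the coupling itself to absorb this error.

\subsection{Two lemmas}

\begin{lem}\label{lem:filter}
Along solutions in $\Xcal^k$, the quantity $N=\Ecal(v,v)$ satisfies $\dot N\le\mu(D-N)$.
\end{lem}

\begin{proof}
Write $\Theta_j=\Theta(y_j)$, so that $\dot v_j=\frac\mu2(\Theta_j^2/v_j-v_j)$. Then
\begin{align*}
\frac1\mu\frac d{dt}(v_i-v_j)^2+(v_i-v_j)^2
&=\Theta_i^2+\Theta_j^2-\frac{v_j}{v_i}\Theta_i^2-\frac{v_i}{v_j}\Theta_j^2\\
&\le(\Theta_i-\Theta_j)^2\le(y_i-y_j)^2 .
\end{align*}
Multiply by $\gamma_{ij}/(2k)$ and sum.
\end{proof}

This is a discrete form of the convexity inequality for gradients \cite[Theorem 7.8]{lie2001}. It uses the Lipschitz property of $\Theta$, and so explains the limit of quadratic growth. The second lemma is the standard argument of \cite{pog2001}, with attention to the constants.

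\begin{lem}\label{lem:compact}
For every compact $K\subset\Real\times\Zcal$ there are positive $\lambda_K,\nu_K,C_K$, independent of $k$ and $\Gamma$, with the following property. If $\lambda_2\ge\lambda_K$ and all $x_j$ stay in $K$ on $[t_0,t]$, then $d^2=k^{-2}\sum_{i,j}\norm{x_i-x_j}^2$ satisfies
\[
d(t)\le C_Ke^{-\nu_K(t-t_0)}d(t_0).
\]
\end{lem}

\begin{proof}
Enlarge $K$ to the product of an interval and a compact subset of $\Zcal$. Let $\ell_K$ be a Lipschitz constant of $a$ and $q$ on $K$. By (A2), $\norm{\nabla V_0(z_i-z_j)}\ge(\alpha/\ell_K)\norm{z_i-z_j}$. Together with \eqref{eq:V0}, this shows that
\[
Q=k^{-2}\sum_{i,j}\Big(\tfrac12(y_i-y_j)^2+V_0(z_i-z_j)\Big)
\]
lies between two positive multiples of $d^2$ that depend only on $K$. Split $d^2=d_y^2+d_z^2$ into its $y$ and $z$ parts. By \eqref{eq:poincare}, the coupling contributes $-2D\le-\lambda_2d_y^2$ to $\dot Q$. Hence
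\[
\dot Q\le-\lambda_2d_y^2-\alpha d_z^2+\ell_Kd_y(d_y+d_z)+\ell\,\ell_Kd_yd_z .
\]
For $\lambda_2$ large in terms of $\alpha$, $\ell$ and $\ell_K$, the right-hand side is at most $-\frac\alpha2d^2$.
\end{proof}

\subsection{A Lyapunov function for all networks}

Put $\xi_j=(y_j,v_j)$, and write $|\xi|_\infty=\max\{|y|,|v|\}$. Let
\[
\bar\xi=(\bar y,\bar v)=\av\xi,\qquad \sigma^2=\av{\norm{\xi-\bar\xi}^2}.
\]
By \eqref{eq:poincare}, $D+N\ge\lambda_2\sigma^2$. We now fix some constants and cut-off functions, none of which depends on the network. All suprema are taken over $\Xcal$.

By \eqref{eq:F} there is $\rho>0$ such that
\begin{equation}\label{eq:F2}
F\ge\tfrac{c_1}4\Theta^2-c_2\ \text{ on }\Xcal,\qquad
F\ge\tfrac{c_1}4\Theta^2\ \text{ if }|\xi|_\infty\ge\rho .
\end{equation}
Set
\[
e_0=\tfrac12(\rho+1)^2+\sup\{\tilde U:v\le\rho+2\},\qquad R=\sqrt{2(e_0+2)}.
\]
Choose three functions as follows.
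\begin{itemize}
\item $g\in C^1(\Real_+)$ has $g(0)=0$ and $0\le g'\le1$, with $g'=1$ on $[0,e_0+1]$ and $g'=0$ on $[e_0+2,\infty)$.
\item $s:\Real\to[-2,2]$ is smooth, odd and nondecreasing. It is the identity on $[-1,1]$ and is constant on $[2,\infty)$.
\item $\theta:\Real\to[0,1]$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.
\end{itemize}
Let $\ell_0$ be a Lipschitz constant of $(t_1,t_2)\mapsto s'(t_1)\theta(t_2)$, and take $M$ with
\begin{equation}\label{eq:M}
M\ge4(\rho+1),\qquad M>8R,\qquad M\ge4\ell_0R,\qquad \beta M^2\ge320(e_0+2).
\end{equation}
Finally, let $M'=\sup\{\tilde U:v\le M\}$, so that $\beta M^2\le M'<\infty$.

The truncated potential and the truncated internal energy are
\[
A=M\,s(y/M)\,\theta(v/M),\qquad B=M'\,s(\tilde U/M').
\]
Both are bounded, and $B\ge\beta\min\{v,M\}^2$. Along solutions,
\[
\dot A=(\partial_yA)\,u+A^0,\qquad \dot B=B^0,
\]
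where
\[
A^0=(\partial_yA)\,a+(\partial_vA)\,\dot v,\qquad
B^0=s'(\tilde U/M')\big(\nabla U^\top q+\beta\dot w\big).
\]
We claim that
\begin{equation}\label{eq:A0}
|A^0|+|B^0|\le C\Theta(y)^2\qquad\text{on }\Xcal.
\end{equation}
Indeed, $\partial_yA$ vanishes outside the compact set $\{|\xi|_\infty\le2M\}\subset\Xcal$, on which $a$ is bounded. The function $\partial_vA$ is bounded and vanishes unless $M\le v\le2M$, where $|\dot v|\le C\Theta^2$. The factor $s'(\tilde U/M')$ vanishes unless $\beta w\le2M'$. In that case $z$ lies in a fixed compact set and (A3) applies. This proves \eqref{eq:A0}. We also have
\begin{equation}\label{eq:inner}
A=y,\quad B=\tilde U,\quad A^0=a,\quad B^0=-F-ya\qquad\text{if }|\xi|_\infty<M.
\end{equation}
The truncated mean potential and the energy of the mean cell are
\[
\hat y=\av A,\qquad e=\tfrac12\hat y^2+\av B.
\]

We also need a reference for the internal states. Let $y^*$ be the point of $[-M,M]$ nearest to $\bar y$. Given an initial time $t_0$, let
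\begin{equation}\label{eq:zeta}
\dot\zeta=q(\zeta,y^*),\qquad\zeta(t_0)=z_*.
\end{equation}
By \eqref{eq:S}, $S(\zeta)\le b\max_{|y|\le M}\Theta(y)^2$. So $\zeta$ stays in a fixed compact subset of $\Zcal$. Define
\[
L_1=\av E-g(e)+\frac{N}{2\mu},\qquad L_2=\av{\Psi(z-\zeta)}.
\]

\begin{prop}\label{prop:lyap}
There are $\eta>0$ and $\lambda_*>0$, independent of $k$ and $\Gamma$, such that if $\lambda_2\ge\lambda_*$, then along every solution in $\Xcal^k$
\[
\frac d{dt}(L_1+\eta L_2)\le-\sigma^2\qquad(t\ge t_0).
\]
\end{prop}

\begin{proof}
Put $\delta_j=\min\{1,\norm{z_j-\zeta}\}$ and $\delta^2=\frac1k\sum_j\delta_j^2$. Let $\chi=1$ if $|\bar\xi|_\infty>M/2$, and $\chi=0$ otherwise. We abbreviate $g'=g'(e)$. If $g'\ne0$, then $e<e_0+2$ and hence $|\hat y|\le R$.

\medskip\noindent\emph{Step 1: the coupling terms.}
We have $\frac d{dt}\hat y=-\Ecal(\partial_yA,y)+\av{A^0}$. By \eqref{eq:energy} and Lemma \ref{lem:filter},
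\[
\dot L_1\le-\tfrac12(D+N)+g'\hat y\,\Ecal(\partial_yA,y)+\Rcal,
\qquad
\Rcal:=-\av F-g'\big(\hat y\av{A^0}+\av{B^0}\big).
\]
The function $\partial_yA=s'(y/M)\theta(v/M)$ is $(\ell_0/M)$-Lipschitz in $\xi$. Therefore
\[
\Ecal(\partial_yA,\partial_yA)\le(\ell_0/M)^2(D+N).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:M},
\[
|g'\hat y\,\Ecal(\partial_yA,y)|\le\frac{R\ell_0}M(D+N)\le\tfrac14(D+N).
\]
Thus
\begin{equation}\label{eq:L1}
\dot L_1\le-\tfrac14\lambda_2\sigma^2+\Rcal.
\end{equation}
In Steps 2 and 3 we show that
\begin{equation}\label{eq:R}
\Rcal\le C\sigma(\sigma+\delta)-\tfrac{c_1}4\chi\av{\Theta^2}.
\end{equation}

\medskip\noindent\emph{Step 2: the case $\chi=1$.}
A cell with $|\xi_j|_\infty<\rho$ has $\norm{\xi_j-\bar\xi}\ge1$, so the fraction of such cells is at most $\sigma^2$. By \eqref{eq:F2},
\[
-\av F\le c_2\sigma^2-\tfrac{c_1}4\av{\Theta^2}.
\]
This proves \eqref{eq:R} if $g'=0$. Suppose that $g'\ne0$. We claim that
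\begin{equation}\label{eq:spread}
|\bar\xi|_\infty^2\le80\,\sigma^2.
\end{equation}
We have $\av B\le e_0+2$, while $B_j\ge\beta M^2/16$ if $v_j\ge M/4$. By \eqref{eq:M}, the fraction of cells with $v_j\ge M/4$ is at most $1/20$. If $|\bar\xi|_\infty=\bar v$, the other cells have $v_j<\bar v/2$, and \eqref{eq:spread} follows.

Otherwise $|\bar\xi|_\infty=|\bar y|$. Since $A$ is odd in $y$, we may take $\bar y>M/2$. Suppose that the fraction of cells with $y_j<M/4$ is less than $1/20$. Then at least $9/10$ of the cells have $A_j\ge M/4$. Fewer than $1/20$ have $A_j<0$, and all have $A_j\ge-2M$. This gives
\[
\hat y\ge\tfrac9{40}M-\tfrac1{10}M=\tfrac18M>R,
\]
a contradiction. So at least $1/20$ of the cells have $y_j<\bar y/2$, which proves \eqref{eq:spread}.

Since $\Theta$ is Lipschitz and $|\bar\xi|_\infty\ge1$, it follows that
\[
\av{\Theta^2}\le C(1+\bar y^2+\sigma^2)\le C\sigma^2.
\]
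By \eqref{eq:A0}, the terms of $\Rcal$ that contain $g'$ are at most $C\sigma^2$. Hence \eqref{eq:R} holds.

\medskip\noindent\emph{Step 3: the case $\chi=0$.}
Let $J=\{j:\norm{\xi_j-\bar\xi}\le1\}$. For $j\in J$ we have $|\xi_j|_\infty<M$. So these cells lie in a fixed compact set, and \eqref{eq:inner} applies to them. For $j\notin J$ we have $1+y_j^2\le C\norm{\xi_j-\bar\xi}^2$, and therefore
\begin{equation}\label{eq:outliers}
\frac1k\sum_{j\notin J}\big(1+y_j^2+\Theta(y_j)^2\big)\le C\sigma^2 .
\end{equation}
In particular $|\hat y-\bar y|=\frac1k\big|\sum_{j\notin J}(A_j-y_j)\big|\le C\sigma^2$. For the cells outside $J$ we use $-F_j\le c_2$, \eqref{eq:A0} and \eqref{eq:outliers}. This gives
\begin{equation}\label{eq:Rsplit}
\Rcal\le C\sigma^2-\frac{1-g'}k\sum_{j\in J}F_j+\frac{g'}k\sum_{j\in J}(y_j-\hat y)\,a(y_j,z_j).
\end{equation}

Consider the middle term. If $|\bar\xi|_\infty\ge\rho+1$, it is nonpositive by \eqref{eq:F2}. If $|\bar\xi|_\infty<\rho+1$, then $v_j\le\rho+2$ for $j\in J$. Since $A$ and $B$ are bounded, the definition of $e_0$ then gives $e\le e_0+C\sigma^2$. So either $g'=1$ and the term vanishes, or $C\sigma^2\ge1$ and the term is at most $c_2\le c_2C\sigma^2$.

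For the last term write $a_j=a(y_j,z_j)$ and $a_*=a(\bar y,\zeta)$. Since $\sum_j(y_j-\bar y)=0$,
\[
\sum_{j\in J}(y_j-\hat y)a_j=(\bar y-\hat y)\sum_{j\in J}a_j-a_*\sum_{j\notin J}(y_j-\bar y)+\sum_{j\in J}(y_j-\bar y)(a_j-a_*).
\]
The first two terms on the right are bounded in modulus by $Ck\sigma^2$. In the third, all arguments of $a$ lie in a fixed compact set, so $|a_j-a_*|\le C(|y_j-\bar y|+\delta_j)$. That term is thus bounded by $Ck\sigma(\sigma+\delta)$. This completes the proof of \eqref{eq:R}.

\medskip\noindent\emph{Step 4: the internal states.}
Let $\Delta_j=\norm{q(\zeta,y_j)-q(\zeta,y^*)}$. By \eqref{eq:Psi1} and \eqref{eq:Psi2},
\[
\frac d{dt}\Psi(z_j-\zeta)\le-c_3\delta_j^2+C\delta_j\Delta_j.
\]
By (A3), $\Delta_j\le C\Theta(y_j)^2$ for all $j$. If $\chi=0$, then $y^*=\bar y$ and $\Delta_j\le C|y_j-\bar y|$ for $j\in J$, while \eqref{eq:outliers} controls the other cells. As $\delta_j\le1$, there is a constant $c_4>0$ such that in both cases
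\begin{equation}\label{eq:L2}
\dot L_2\le-c_3\delta^2+C\sigma(\sigma+\delta)+c_4\chi\av{\Theta^2}.
\end{equation}
Take $\eta=c_1/(4c_4)$. The terms with $\chi$ in \eqref{eq:R} and \eqref{eq:L2} then cancel. With \eqref{eq:L1} we get
\[
\frac d{dt}(L_1+\eta L_2)\le-\tfrac14\lambda_2\sigma^2-\eta c_3\delta^2+C_*\sigma(\sigma+\delta),
\]
where $C_*$ does not depend on the network. The claim follows with $\lambda_*=4(1+C_*)+C_*^2/(\eta c_3)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sync}}

Let $K\subset\Real\times\Zcal$ be a compact set that contains a neighborhood of $\Omega$ in $\Real\times\Zcal$, as well as the projection of $\{|\xi|_\infty\le M\}\subset\Xcal$. Put $\bar\lambda=\max\{\lambda_*,\lambda_K\}$ and $\nu=\nu_K$. Fix a network with $\lambda_2\ge\bar\lambda$.

Consider a complete bounded solution, and let
\[
w_j(t)=\mu\int_{-\infty}^te^{-\mu(t-t')}\Theta(y_j(t'))^2\,dt'.
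\]
This is a bounded solution of \eqref{eq:filter}. The nonincreasing function $e^{\mu t}(S(z_j)-bw_j)$ tends to $0$ as $t\to-\infty$. So the extended solution lies in $\Xcal^k$.

Apply Proposition \ref{prop:lyap} from an arbitrary time $t_0$. The value of $L_1+\eta L_2$ at $t_0$ is bounded uniformly in $t_0$, and $L_1+\eta L_2\ge-(e_0+2)$ at all later times. Hence $\int_\Real\sigma^2dt<\infty$. Since $\sigma^2$ has a bounded derivative, $\sigma(t)\to0$ as $t\to-\infty$. As $k$ is fixed, there is $t_1$ such that
\[
\norm{\xi_i(t)-\xi_j(t)}\le1\qquad\text{for all }i,j\text{ and all }t\le t_1.
\]

Suppose that $\av E>e_0$ at a time $t\le t_1$. Then some cell has $|\xi_j|_\infty>\rho+1$, so all cells have $|\xi_i|_\infty\ge\rho$. By \eqref{eq:energy} and \eqref{eq:F2}, $\frac d{dt}\av E\le-c_1/4$ at every such time. So $\av E$ would grow without bound backward in time, which is impossible. Thus $\av E\le e_0$ for all $t\le t_1$.

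At each such time some cell has $E_j\le e_0$, and hence $|\xi_j|_\infty\le M/4$ by \eqref{eq:M}. All cells then have $|\xi_i|_\infty\le M$. So every $x_i(t)$ lies in $K$ for $t\le t_1$. Letting $t_0\to-\infty$ in Lemma \ref{lem:compact} gives $d(t)=0$ for $t\le t_1$. By uniqueness of solutions, $d(t)=0$ for all $t$.

The coupling vanishes on the diagonal. The complete bounded solutions of the network are therefore exactly the synchronous copies of the complete bounded solutions of one oscillator. Statement 1 now follows from Proposition \ref{prop:bounded}. It implies that along any solution all $x_j$ eventually remain in $K$, and Lemma \ref{lem:compact} gives statement 2. \qed

\subsection{Illustrative examples}

We take $\Theta(y)^2=1+y^2$ throughout.

\subsubsection*{The four models of \cite{ste2009}}

For the FitzHugh--Nagumo and Hindmarsh--Rose models, the computations in \cite[Section 2]{ste2009} give $H\ge cy^4-C$ with $c>0$. This implies (A1). The matrix $\partial q/\partial z$ is constant and diagonal with negative diagonal entries, which gives (A2). The field $q$ is linear in $y$ for the first model and quadratic for the second. So (A3) holds, and the Hindmarsh--Rose model has exactly the critical growth.

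In the Hodgkin--Huxley and Morris--Lecar models we absorb the capacitance into $a$ and $\Gamma$, and take $\Zcal=[0,1]^m$. The leak current gives (A1) with $U=0$. Choose $Y$ such that $\operatorname{sign}(y)\,a\le-1$ for $|y|\ge Y$. At a cell where $|y_j|$ is largest we have $y_ju_j\le0$. Hence the set $\{\max_j|y_j|\le Y\}$ is forward invariant and absorbing. We may thus clip $y$ to $[-Y,Y]$ in the gating rates without changing the long-time behavior. After this change, (A2) and (A3) hold with $V_0=\frac12\norm{\cdot}^2$.

So the conclusions of Theorem \ref{thm:sync} hold for all four models. For these models a uniform threshold can also be reached by the special arguments recalled in the Introduction. The next example has neither of the structures those arguments use.

\subsubsection*{A neuron with a superlinear recovery current}

Consider
\[
\dot y=-y+3\tanh y-3z-z^3+u,\qquad\dot z=y-z.
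\]
With $U=\frac32z^2+\frac14z^4$ we find
\[
ya+U'q=-y^2+3y\tanh y-3z^2-z^4.
\]
So (A1)--(A3) hold, and Theorem \ref{thm:sync} applies. For $u=0$ the origin is the only equilibrium, and it is repelling, so the cell oscillates.

Let $\mathcal J$ be the Jacobian matrix of the cell and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. For every $P=P^\top>0$ the matrix $P\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top P$ is indefinite. It enters $P\mathcal J+\mathcal J^\top P$ with the unbounded coefficient $-3z^2$, and all other terms are bounded. So no global quadratic incremental inequality holds, whatever the gain.

There are no large invariant rectangles either. Forward invariance of $[y_-,y_+]\times[z_-,z_+]$ requires $z_+\ge y_+$ and $z_-\le y_-$. If $y_+\ge2$, the conditions on the other two sides give $-y_-\ge y_+^3$ and then $y_+\ge|y_-|^3$, which is impossible.

\section{Diffusion driven asynchrony in large networks}\label{sec:counter}

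We now show that the growth condition cannot be weakened. In the examples below, one cell draws a little energy from each of the other $k-1$ cells. It spends this energy on short spikes, which keep its internal state far from theirs.

\begin{thm}\label{thm:counter}
Let $\phi,h:\Real_+\to[1,\infty)$ be continuous and nondecreasing, with $h$ unbounded. Suppose that
\begin{equation}\label{eq:super}
\limsup_{Y\to\infty}\frac{\phi(Y)}{\min\{Y^2,h(Y)\}}=\infty.
\end{equation}
Then there is a $C^\infty$ oscillator \eqref{eq:sys} with $\Zcal=\Real^2$ that has the following properties.
\begin{enumerate}
\item It is strictly semi-passive, with a smooth radially unbounded storage function and $H=h(|y|)+\norm z^2-c$ for a constant $c$.
\item It satisfies {\rm(A2)} with $V_0=\frac12\norm{\cdot}^2$, and $\norm{q(z,y)}\le2\norm z+\phi(|y|)$.
\item There are complete graphs with $k_n$ nodes and equal weights $\gamma_n$, with $\lambda_2=k_n\gamma_n\to\infty$, each of which carries a periodic solution that is not synchronized.
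\end{enumerate}
If $\limsup_{Y\to\infty}\phi(Y)/h(Y)=\infty$ and $\Lambda:\mathbb N\to\Real_+$ is any function, the oscillator can be chosen so that also $k_n\to\infty$ and $k_n\gamma_n\ge\Lambda(k_n)$.
\end{thm}

\begin{proof}
We first design the periodic solutions together with $q$, then the storage function, and finally $a$.

\medskip\noindent\emph{Step 1: fixed ingredients.}
Identify $\Real^2$ with $\mathbb C$, and write a dot for the real inner product. Let $\omega:\Real\to[0,1]$ be smooth, with $\omega=0$ for $y\le\frac14$ and $\omega=1$ for $y\ge\frac12$. We take
\[
q(z,y)=(-1+i\omega(y))z+G(y),\qquad G=\sum_{n\ge1}G_n.
\]
Here $G_n$ will be a smooth real function supported in $(Y_n,Y_n+1)$ with $0\le G_n\le\phi(Y_n)$, where $Y_0=3$ and $Y_n\ge Y_{n-1}+2$. Property 2 holds for every such choice.

Choose a smooth function $a_0$ with $a_0(y)=2-y$ for $|y|\le3$ and $h(|y|)\le-ya_0(y)\le2h(|y|)$ for $|y|\ge4$. For some $c_0>0$ and all $y$,
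\[
ya_0(y)\le c_0-h(|y|),\qquad|ya_0(y)|\le c_0h(|y|).
\]
Put $T=3\pi/2$, $\varepsilon=e^{-T}$ and $\kappa=-1+i$, so that $e^{\kappa T}=-i\varepsilon$.

We speak of Case II if $\limsup\phi/h=\infty$, and then set $\psi(Y)=c_0h(Y)$. Otherwise we speak of Case I and set $\psi(Y)=(Y+1)^2$. By \eqref{eq:super}, $\limsup\phi/\psi=\infty$ in both cases.

\medskip\noindent\emph{Step 2: the potentials at stage $n$.}
Let $\tau_0\le\frac13$ be a small absolute constant, specified in Step 3. Choose $Y=Y_n\ge Y_{n-1}+2$ and $0<\tau\le\tau_0$ such that
\begin{equation}\label{eq:tau}
3\tau\psi(Y)\le1,\qquad6\tau\phi(Y_{n-1})\le1,\qquad\tfrac12\varepsilon^2\tau\phi(Y)\ge\phi(Y_{n-1})+3.
\end{equation}
This is possible: take $\tau=(\phi(Y)\psi(Y))^{-1/2}$ with $\phi(Y)/\psi(Y)$ large. Let $\Pi:\Real\to[0,1]$ be a smooth $T$-periodic pulse that vanishes on $[3\tau,T]$ and equals $1$ on $[\tau,2\tau]$. Put $H_n=h(Y+1)+\phi(Y)^2$.

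We construct $k=k_n$, $\gamma=\gamma_n$ and smooth $T$-periodic functions $y$ and $y^\circ$. They will be the potentials of the exceptional cell and of the other cells. We require
\begin{equation}\label{eq:seed}
\dot y^\circ=a_0(y^\circ)+\gamma(y-y^\circ),\qquad
P_n:=\frac{(k-1)\gamma}T\int_0^Ty\,(y^\circ-y)\,dt>H_n .
\end{equation}

In Case I let $y=1+(Y-\frac12)\Pi$. Let $y^\circ$ be the periodic solution of $\dot y^\circ=2-y^\circ+\gamma(y-y^\circ)$. It tends to $2$ uniformly as $\gamma\to0$. By \eqref{eq:tau},
\[
\int_0^Ty(2-y)\,dt\ge T-3\tau-3\tau(Y+1)^2\ge T-2>0.
\]
Fix $\gamma>0$ so small that $1\le y^\circ\le3$ and $\int_0^Ty(y^\circ-y)\,dt>0$. Then take $k$ so large that \eqref{eq:seed} holds and $k\gamma\ge n$.

In Case II first fix an integer $k>\max\{n,1+TH_n\}$. Let
\[
y^\circ=1+(Y-1)\Pi,\qquad y=y^\circ+\gamma^{-1}\big(\dot y^\circ-a_0(y^\circ)\big).
\]
The differential equation in \eqref{eq:seed} holds by construction. By periodicity,
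\[
\gamma\int_0^Ty(y^\circ-y)\,dt=\int_0^Ty^\circ a_0(y^\circ)\,dt-\frac1\gamma\int_0^T\big(\dot y^\circ-a_0(y^\circ)\big)^2dt.
\]
The first integral on the right is at least $T-3\tau-3\tau c_0h(Y)\ge T-2>2$. Take $\gamma\ge\max\{1,\Lambda(k)\}$ so large that the right-hand side is at least $1$ and $|y-y^\circ|\le\frac12$. Then \eqref{eq:seed} holds and $k\gamma\ge\max\{n,\Lambda(k)\}$.

In both cases $\frac12\le y\le Y+1$ and $1\le y^\circ\le Y$, and both functions are at most $3$ on $[3\tau,T]$. On $[\tau,2\tau]$ the function $y$ equals a constant $Y'\in(Y,Y+1)$. In Case II this uses $a_0(Y)<0$. Choose $G_n$ as in Step 1 with $G_n(Y')=\phi(Y)$. The functions $G_{n'}$ with $n'>n$ vanish along both $y$ and $y^\circ$, so later stages do not affect this one. Moreover, $G_n$ itself vanishes along $y^\circ$.

\medskip\noindent\emph{Step 3: the internal states at stage $n$.}
We have $\omega=1$ along both potentials. For continuous $T$-periodic $f\ge0$, the periodic solution of $\dot z=\kappa z+f$ is $\int_0^\infty e^{\kappa t'}f(t-t')\,dt'$. Its modulus is at most $\min\{\max f,\ 2\int_0^Tf\}$. Let $z^\circ$ and $z$ be these solutions for $f=G(y^\circ)$ and $f=G(y)$, respectively. By \eqref{eq:tau},
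\[
|z^\circ|\le6\tau\phi(Y_{n-1})\le1,\qquad|z|\le\phi(Y).
\]

From now on $f=G(y)$ and $I=\int_0^Tf\,dt\ge\tau\phi(Y)$. For $0\le t\le3\tau$, summing over the earlier pulses gives
\[
z(t)=\int_0^te^{\kappa(t-t')}f(t')\,dt'-\frac{i\varepsilon}{1+i\varepsilon}\int_0^{3\tau}e^{\kappa(t-t')}f(t')\,dt'.
\]
Here $e^{\kappa(t-t')}=1+O(\tau)$. Hence $\operatorname{Im}z(t)=\big(-\frac\varepsilon{1+\varepsilon^2}+O(\tau)\big)I$, with an absolute implied constant. We choose $\tau_0$ so that
\[
\operatorname{Im}z\le-\tfrac12\varepsilon I\qquad\text{on }[0,3\tau].
\]
On $[3\tau,T]$ we have $\dot z=\kappa z$, so $|z|\ge\frac12\varepsilon^2I$ at all times. By \eqref{eq:tau},
\begin{equation}\label{eq:annulus}
\phi(Y_{n-1})+3\le|z|\le\phi(Y_n).
\end{equation}

Use polar coordinates $(\varrho,\vartheta)$ in the plane. Along $z(t)$,
\[
\dot\vartheta=1-f\,\frac{\operatorname{Im}z}{|z|^2}\ge1.
\]
The angle increases by less than $\pi$ on $[0,3\tau]$, because $z$ stays in the lower half plane there. It increases by $T-3\tau$ on $[3\tau,T]$. The total is a positive multiple of $2\pi$ below $5\pi/2$, so it equals $2\pi$.

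Thus $t\mapsto\vartheta$ is a diffeomorphism from $\Real/T\mathbb Z$ onto $\Real/2\pi\mathbb Z$. The orbit of $z$ is a smooth curve $\varrho=\varrho_n(\vartheta)$, and every smooth $T$-periodic function of $t$ is a smooth function of $\vartheta$ on this curve. By \eqref{eq:annulus}, the annuli $\{|\varrho-\varrho_n(\vartheta)|\le1\}$ are disjoint, lie in $\{\varrho\ge3\}$ and tend to infinity.

\medskip\noindent\emph{Step 4: the storage function.}
At stage $n$ put $u=(k-1)\gamma(y^\circ-y)$. By \eqref{eq:seed}, the mean of $yu$ over a period is $P_n$. So
\[
W_n(t)=\int_0^t(yu-P_n)\,dt'-\tfrac12y(t)^2
\]
is smooth and $T$-periodic.

Let $U_0$ be smooth and nondecreasing, with $U_0(\varrho)=0$ for $\varrho\le1$ and $U_0(\varrho)=\varrho^2$ for $\varrho\ge2$. Let $\varsigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define
\[
U=U_0(\varrho)+\sum_{n\ge1}d_n(\vartheta)\,\varsigma\big(\varrho-\varrho_n(\vartheta)\big).
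\]
The sum is locally finite, and on the $n$th curve $U=U_0(\varrho_n)+d_1+\dots+d_n$. We choose the smooth functions $d_n$ recursively so that $U(z(t))-W_n(t)$ is constant at stage $n$. We take this constant large enough that $d_n\ge0$.

Then $U$ is smooth, nonnegative and radially unbounded. It vanishes on the closed unit disc, and
\begin{equation}\label{eq:radial}
z\cdot\nabla U(z)\ge\varrho\,U_0'(\varrho)\ge|z|^2-4.
\end{equation}
Along $(y(t),z(t))$ at stage $n$, the function $V=\frac12y^2+U$ satisfies
\begin{equation}\label{eq:along}
\dot V=yu-P_n.
\end{equation}

\medskip\noindent\emph{Step 5: the membrane current.}
Since $\omega$ and $G$ vanish near $y=0$, the function
\[
\tilde a(y,z)=a_0(y)-\frac1y\,\nabla U(z)\cdot\big(i\omega(y)z+G(y)\big)
\]
is smooth. It equals $a_0(y)$ for $|z|\le1$. By \eqref{eq:radial}, $y\tilde a+\nabla U\cdot q=ya_0(y)-z\cdot\nabla U\le ya_0(y)-|z|^2+4$. So the inequality
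\begin{equation}\label{eq:target}
y\,a+\nabla U\cdot q\le c_0+4-h(|y|)-|z|^2
\end{equation}
holds everywhere for $a=\tilde a$.

At stage $n$, write $\dot y-u$ as a smooth function $a_n(\vartheta)$, and regard $a_n$ as a function on $\{z\ne0\}$. By \eqref{eq:along} and \eqref{eq:seed}, on the closed curve $\mathcal C_n=\{(y(t),z(t))\}$ we have
\[
y\,a_n+\nabla U\cdot q=-P_n<-h(|y|)-|z|^2.
\]
By continuity, \eqref{eq:target} holds for $a=a_n$ on an open neighborhood $O_n$ of $\mathcal C_n$. We take $O_n$ inside $\{|\varrho-\varrho_n(\vartheta)|<1\}$. Let $\chi_n$ be a smooth function with values in $[0,1]$, compactly supported in $O_n$ and equal to $1$ on $\mathcal C_n$. Set
\[
a=\tilde a+\sum_{n\ge1}\chi_n\,(a_n-\tilde a).
\]
The sets $O_n$ are disjoint and form a locally finite family, and \eqref{eq:target} is preserved under convex combinations. So $a$ is smooth and satisfies \eqref{eq:target} everywhere. This is property 1.

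Finally, take the complete graph with $k_n$ nodes and weights $\gamma_n$. Place one cell at $(y(t),z(t))$ and all the others at $(y^\circ(t),z^\circ(t))$. The first cell receives the input $u$, and $a=\dot y-u$ along its orbit. Each other cell receives $\gamma(y-y^\circ)$, and $a=a_0(y^\circ)$ along its orbit because $|z^\circ|\le1$. By \eqref{eq:seed} and Step 3, this is a periodic solution of the network. It is not synchronized, since $|z|\ge4$.
\end{proof}

\begin{remark}
These oscillators satisfy all hypotheses of \cite[Theorem 1]{ste2009}, with $V$ and $H$ radially unbounded. So they have a finite threshold for each fixed $k$. Theorem \ref{thm:counter} shows that these thresholds are unbounded in $k$. In Case II they exceed any prescribed function of $k$ along a subsequence.
\end{remark}

For power laws the two theorems meet exactly. For $p,r>0$, let $\mathcal S(p,r)$ be the class of smooth oscillators \eqref{eq:sys} with $\Zcal=\Real^m$, for any $m$, that satisfy the following conditions.
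\begin{itemize}
\item The oscillator is strictly semi-passive, with $V$ and $H$ radially unbounded and $H\ge c|y|^r-c'$ for some $c,c'>0$.
\item Assumption (A2) holds with a quadratic $V_0$.
\item For $z$ in any compact set $K$, $\norm{q(z,y)}\le c_K(1+|y|^p)$.
\end{itemize}
We say that an oscillator has a \emph{size-independent threshold} if there is $\bar\lambda$ such that all solutions of all networks \eqref{eq:sys}, \eqref{eq:coupling} with $\lambda_2\ge\bar\lambda$ synchronize.

\begin{cor}\label{cor:sharp}
Every oscillator in $\mathcal S(p,r)$ has a size-independent threshold if and only if $p\le\min\{2,r\}$.
\end{cor}

\begin{proof}
If $p\le\min\{2,r\}$, apply Theorem \ref{thm:sync} with $\Theta(y)=(1+y^2)^{p/4}$. Otherwise apply Theorem \ref{thm:counter} with $\phi(Y)=1+Y^p$ and $h(Y)=1+Y^r$.
\end{proof}

\section{Discussion}\label{sec:disc}

The semi-passivity approach aims to split the synchronization problem into a condition on one cell and a condition on one eigenvalue. Our results show how far this splitting extends to undirected networks of arbitrary size.
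\begin{enumerate}
\item Under (A1)--(A3), one threshold and one exponential rate serve every network. The attractor of the network is then the synchronous copy of the attractor of a single cell.
\item Strict semi-passivity and convergent internal dynamics alone do not give such a threshold, even for complete graphs.
\item For classes defined by power laws, the dividing line is $p=\min\{2,r\}$. The line itself belongs to the synchronizing side, and the Hindmarsh--Rose model lies on it.
\end{enumerate}

The threshold in Theorem \ref{thm:sync} is sufficient and will usually be conservative. We do not claim that the exact critical value of $\lambda_2$ is the same for all graphs, which is the original form of the Wu--Chua conjecture. The growth condition is sharp for classes of systems, but an individual system may violate it and still have a uniform threshold. The Hodgkin--Huxley model with its exponential rates is an example. The oscillators of Theorem \ref{thm:counter} have non-quadratic storage functions, and we make no claim about the stability of their asynchronous orbits. We have not determined the critical growth for quadratic storage functions. Our proof also uses a constant, symmetric and undelayed coupling in an essential way, through Lemma \ref{lem:filter} and Step 1 of Proposition \ref{prop:lyap}.

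\end{document}
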